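# Sharp Separation Rates for Testing Full and Partial Simultaneous Diagonalizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Düker and Matteson proposed tests, in fixed dimension, of the hypothesis that $p$ possibly asymmetric $d\times d$ matrices have $k$ common eigenvectors. This paper studies how well any test can perform when $d$ is large. Entries are observed with independent Gaussian noise of variance $1/n$, separation is measured in Frobenius norm, and neither the norms of the matrices nor the conditioning of their eigenvectors is restricted. For fixed $p\ge2$ and every $1\le k\le d$, the squared minimax separation has order $kd/n$, with no logarithmic factor. Uniformly in $p$, it has order $(d^2+d^{3/2}\sqrt p)/n$ when $k=d$, and order $kd\sqrt p/n$ when $k/d$ is bounded away from one. With many samples, testing half of the eigenvectors is therefore harder than testing all of them. A likelihood ratio test attains these rates. The range $1+d/p\ll d-k\ll d$ remains open.

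## 1 Introduction

A common eigenbasis reduces the comparison of several matrices to a comparison of their eigenvalues. Xu, Düker and Matteson (2021), henceforth XDM, developed tests for this structure without assuming symmetry, with applications to vector autoregressions and Markov chains. Their theory keeps the dimension fixed, and their multi-sample and partial tests treat the eigenvectors as given. They list both restrictions as directions for further work. This paper establishes what is attainable once both are removed.

For matrices $M_1,\dots,M_p\in\mathbb R^{d\times d}$ and $1\le k\le d$, the hypothesis is

$$
H_0^{(k)}:\quad M_iV=VD_i\ \ (i=1,\dots,p)\quad\text{for some }V\in\mathbb R^{d\times k}\text{ of rank }k\text{ and diagonal }D_i .
$$

The case $k=d$ is simultaneous diagonalizability, and $k<d$ is the partial hypothesis. We observe all entries with independent $\mathcal N(0,1/n)$ errors. Let $\rho_n$ be the smallest Frobenius distance from the null hypothesis that can be detected uniformly. For large $d$ we obtain the following orders.

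| Problem | Range | Order of $n\rho_n^2$ |
|---|---|---|
| Two samples, or any fixed $p$ | $1\le k\le d$ | $kd$ |
| Multi-sample test, any $p\ge2$ | $k=d$ | $d^2+d^{3/2}\sqrt p$ |
| Partial test, any $p\ge2$ | $k\le(1-\varepsilon)d$, $\varepsilon$ fixed | $kd\sqrt p$ |

Most earlier work concerns symmetric matrices. Flury (1984) and Schott (1999) studied common and partial common principal components. Tsukuda and Matsuura (2020) gave a high-dimensional test for the former, and Agterberg (2026) proved lower bounds for inference on common subspaces. Bansil and Kachkovskiy (2026) bound the distance of self-adjoint contractions from commuting ones by their commutators. We know of no published minimax rate for the asymmetric problem.

Lower bounds for composite hypotheses commonly use two priors with matching moments (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). For convex hypotheses (Blanchard, Carpentier and Gutzeit, 2018) and for sparsity (Carpentier and Verzelen, 2019), this method comes within logarithmic factors of the estimation rate. Fanizza, O'Donnell and Wadhwa (2026) compare two unitarily invariant mixtures to show that spectrum estimation is nearly as hard as tomography.

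There is an obstacle to reaching the estimation rate itself in this way: two bounded spectra that share many moments are close on average. We avoid it by using *triples* of matrices, which can nearly share many moments and still be far from equivalent. The main work is to encode the equivalence of triples in $H_0^{(k)}$. Algebraic encodings of matrix problems by commuting nilpotent pairs go back to Gelfand and Ponomarev (1969). Here the encoding must also control Frobenius distances, while the matrices realizing the equivalence stay below the noise level.

### 1.1 Consequences

If $V$ is supplied, the null hypothesis is a linear space of codimension $pk(d-1)$, and the squared separation has order $\sqrt{pkd}/n$ (Baraud, 2002). For fixed $p$, not knowing $V$ thus costs a factor of order $\sqrt{kd}$ in worst-case sample size, whichever estimator of $V$ is used.

For $p=2$ and $k=d$, the rate $d^2/n$ is the squared error of the raw observations. Testing simultaneous diagonalizability is then as hard as estimating both matrices, up to a constant.

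For growing $p$, the problem with $k=\lfloor d/2\rfloor$ needs more observations than the problem with $k=d$, by a factor of order $\sqrt{\min(p,d)}$.

### 1.2 Organization

Section 2 sets up the problem and gives the upper bound. Sections 3, 4 and 5 treat the two-sample, multi-sample and partial tests, and Theorem 5.2 collects the results. Section 6 concludes. Appendix A contains the proofs, which rest on three generic lemmas in Appendix B.

## 2 Preliminaries

### 2.1 Notation

A prime denotes transposition. The Frobenius norm of a matrix or tuple is $\|\cdot\|$, and distances refer to this norm. A *contraction* is a matrix with operator norm $\|\cdot\|_{\rm op}\le1$. The orthogonal projection onto a subspace $S$ is $P_S$, and subspaces are compared through their projections. The letters $c,C,d_0$ denote positive absolute constants, which may change between occurrences.

Throughout, $p\ge2$ and $d\ge2$. Let $\mathcal S_k$ be the closure of the set of tuples satisfying $H_0^{(k)}$, and put $\delta_k(M)=\operatorname{dist}(M,\mathcal S_k)$.

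### 2.2 Assumptions

**Assumption 1.** We observe $A_i=M_i+n^{-1/2}Z_i$ for $i=1,\dots,p$, where all entries of the $Z_i$ are independent standard normal variables.

**Assumption 2.** The tuple $M$ lies in the set $\mathcal R$ of tuples whose members have only real eigenvalues.

Assumption 1 is the case of the XDM model with exactly normal estimators and known identity covariances. Lower bounds for it apply to every larger model. A test $\varphi$ has risk

$$
\sup_{M\in\mathcal R\cap\mathcal S_k}\mathbb E_M\varphi+\sup_{M\in\mathcal R,\ \delta_k(M)>\rho}\mathbb E_M(1-\varphi).
$$

The *minimax separation* $\rho_n=\rho_n(p,d,k)$ is the infimum of those $\rho$ for which some test has risk at most $1/2$.

**Lemma 2.1.**

(a) *A tuple lies in $\mathcal S_k$ if and only if it has a $k$-dimensional invariant subspace on which it is a limit of simultaneously diagonalizable tuples. The restrictions to this subspace commute and are upper triangular in a common orthonormal basis.*

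(b) *Every commuting pair of real matrices with real eigenvalues is a limit of pairs that are simultaneously diagonalizable over $\mathbb R$.*

**Remark 2.1.** The separation is unchanged if $H_0^{(k)}$ must hold exactly and each $M_i$ must have distinct nonzero real eigenvalues, as in Assumption 3* of XDM. Power functions are continuous, and such tuples are dense in both hypotheses. For the null hypothesis, this follows by perturbing separately the two diagonal blocks provided by Lemma 2.1(a).

**Lemma 2.2.** *We have $\rho_n(p,d+1,k+1)\ge\rho_n(p,d,k)$.*

### 2.3 The likelihood ratio test

The likelihood ratio statistic is $n\delta_k(A)^2$. Define

$$
\Psi=kd+k\sqrt{pd(d-k+1)}.
$$

**Proposition 2.1.** *Suppose Assumption 1 holds. There is an absolute constant $C$ such that, for all $p,d,k$ and $0<\alpha<1$, the test that rejects when*

$$
n\delta_k(A)^2>pk(d-1)+C\Psi/\alpha
$$

*has level at most $\alpha$ on $\mathcal S_k$. Its power is at least $1-\alpha$ whenever $n\delta_k(M)^2>4C\Psi/\alpha$.*

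## 3 Two-sample test

For a triple $X=(X_1,X_2,X_3)$ of $m\times m$ matrices, define the cone

$$
\mathcal C(X)=\big\{(UX_jW+R_j)_{j=1}^3:\ U,W\in\mathbb R^{m\times m},\ \operatorname{rk}(R_j)\le m/50\big\}.
$$

We construct a pair $M(Y)$ that depends affinely on a second triple $Y$. It is almost in the null hypothesis when $Y_j=UX_jW$, and far from it when $Y$ is far from $\mathcal C(X)$.

### 3.1 Construction

Let $\mathcal P_j$ be the space of homogeneous polynomials of degree $j$ in $s,t$, with the monomials as orthonormal basis. Put

$$
\psi=(s^2,st,t^2)\in\mathcal P_2^3,\qquad \phi=s\psi\in\mathcal P_3^3 .
$$

Define $\operatorname{ev}_X:\mathcal P_3\otimes\mathbb R^m\to\mathbb R^m$ by $\phi_j\otimes u\mapsto X_ju$ and $t^3\otimes u\mapsto0$.

Let $m=\lfloor d/42\rfloor$. Split $\mathbb R^d$ orthogonally into the following spaces, of total dimension $42m$, and a remainder:

- $G,E_3,Q_3$, each a copy of $\mathbb R^m$;
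- $E_j,Q_j$ for $j=1,2$, each a copy of $\mathcal P_j\otimes\mathbb R^m$;
- $F_j=\mathcal P_j^3\otimes\mathbb R^m$ for $j=0,1,2$, and $F_3=(\mathcal P_3^3/\mathbb R\phi)\otimes\mathbb R^m$.

The quotient is identified with $\phi^\perp$. The following maps vanish on all summands not mentioned.

- $x_0$ multiplies by $s$ along $F_0\to F_1\to F_2\to F_3$, $E_1\to E_2$ and $Q_1\to Q_2$. It sends $v\in E_2$ to $\operatorname{ev}_X(sv)\in E_3$.
- $x_1$ multiplies by $s$ along $G\to Q_1$.
- $x_Y$ sends $v\in Q_2$ to $\operatorname{ev}_Y(sv)\in Q_3$.

Define $y_0,y_1,y_Y$ in the same way using multiplication by $t$. In addition, let $y_1$ send $u\in Q_3$ to $\psi\otimes u\in F_2$. For a large number $\ell$, put $L=\ell^4$ and

$$
M(Y)=(Lx_0+\ell x_1+x_Y,\ \ Ly_0+\ell y_1+y_Y).
$$

Both matrices are nilpotent.

**Proposition 3.1.** *Fix $d$ and $X$. As $\ell\to\infty$, the following hold uniformly over bounded $U,W,Y$.*

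(a) *If $Y_j=UX_jW$ for all $j$, then $M(Y)$ is within $O(1/\ell)$ of a commuting nilpotent pair.*

(b) *If $d-k\le m/50$, then $\delta_k(M(Y))\ge\operatorname{dist}(Y,\mathcal C(X))-O(1/\ell)$.*

### 3.2 Lower bound

Under the null hypothesis we take $Y$ to be a randomly rotated multiple of $X$. Under the alternative we rotate a different triple, which has nearly the same moments as $X$ but is far from $\mathcal C(X)$.

**Theorem 3.1.** *Under Assumptions 1 and 2, if $d\ge d_0$ and $d-k\le d/3000$, then $n\rho_n^2\ge cd^2$ for every $p\ge2$.*

## 4 Multi-sample test

When $p$ exceeds $d$, a second obstruction dominates. It comes from many small noncommuting blocks, each spread over the samples in an unknown direction.

**Theorem 4.1.** *Under Assumptions 1 and 2, if $d\ge d_0$ and $k\ge3d/4$, then $n\rho_n^2\ge cd^{3/2}\sqrt p$.*

Together with Theorem 3.1 and Proposition 2.1, this gives the following.

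**Corollary 4.1.** *Under Assumptions 1 and 2, for all $d\ge d_0$ and $p\ge2$,*

$$
c\,(d^2+d^{3/2}\sqrt p)\le n\rho_n(p,d,d)^2\le C\,(d^2+d^{3/2}\sqrt p).
$$

## 5 Partial test

### 5.1 Problem representation

The partial hypothesis contains the problem of deciding whether a noisy matrix vanishes on some invariant subspace of a known pair.

Let $k\le D\le d-2$, and let $N_1,N_2$ be $D\times D$ matrices with all products $N_iN_j$ equal to zero. Put $\Gamma_1=\operatorname{diag}(1,\dots,d-D)$, and let $\Gamma_2$ be $3\Gamma_1$ plus the cyclic shift. Then $\Gamma_1$ and the commutator $[\Gamma_1,\Gamma_2]$ are invertible. The eigenvalues of $\Gamma_2$ are real because its Gershgorin discs are disjoint. For large $T$, define $M[K]\in\mathcal R$ by

$$
M_1=\begin{pmatrix}TN_1&0\\0&T^3\Gamma_1\end{pmatrix},\quad
M_2=\begin{pmatrix}TN_2&0\\K_2&T^2\Gamma_2\end{pmatrix},\quad
M_i=\begin{pmatrix}0&0\\K_i&0\end{pmatrix}\quad(i\ge3).
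$$

Here $K$ stacks $K_2,\dots,K_p$. It has $\nu=(p-1)(d-D)$ rows and $D$ columns.

**Proposition 5.1.** *Let $\mathcal I$ be the set of $k$-dimensional subspaces invariant under $N_1$ and $N_2$. If $K$ vanishes on a member of $\mathcal I$, then $M[K]\in\mathcal S_k$. For every $K$,*

$$
\liminf_{T\to\infty}\delta_k(M[K])\ge\min_{S\in\mathcal I}\|KP_S\|.
$$

### 5.2 Encoding a triple by invariant subspaces

Index triples as $X=(X_{11},X_{12},X_{21})$, with $X_{22}=0$. Call a triple *regular* if its members are contractions and $\sum X_{ij}'X_{ij}\succeq I/25$.

Let $h\ge m$, $D=6h+4m$ and $k=4m$. A vector in $\mathbb R^D$ has

- *upper* coordinates $g_{11},g_{12},g_{21},z\in\mathbb R^h$ and $u,e\in\mathbb R^m$;
- *lower* coordinates $e_1,e_2\in\mathbb R^m$ and $z_1,z_2\in\mathbb R^h$.

Put $g_{22}=0$. For small $\epsilon>0$, let $N_i$ send this vector to the vector with zero upper coordinates and with lower coordinates

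$$
e_j=\epsilon^{-5}\mathbb 1_{\{i=j\}}e+\epsilon^{-2}X_{ij}u,\qquad
z_j=\epsilon^{-5}\mathbb 1_{\{i=j\}}z+g_{ij}. \tag{5.1}
$$

For a regular triple $Y$ and an $h\times m$ matrix $\Xi$ with orthonormal columns, define the $4m$-dimensional subspace

$$
S(Y,\Xi)=\{(g_{ij})=(\Xi Y_{ij}w)\text{ for some }w\in\mathbb R^m,\ \ u=0,\ \ z=z_1=z_2=0\}.
$$

**Proposition 5.2.** *Let $X,Y$ be regular, with $\operatorname{dist}(Y,\mathcal C(X))\ge c_0\sqrt m$ for some $c_0>0$. There is $\kappa>0$, depending only on $c_0$, such that the following hold uniformly in $\Xi$ for all sufficiently small $\epsilon$.*

(a) *The subspace $S(X,\Xi)$ is within $O(\epsilon)$ of a member of $\mathcal I$.*

(b) *Every $S\in\mathcal I$ satisfies $\operatorname{tr}\big((I-P_{S(Y,\Xi)})P_S\big)\ge\kappa k$.*

### 5.3 Separation rates

**Theorem 5.1.** *Under Assumptions 1 and 2, if $d-k\ge d_0$, then*

$$
n\rho_n^2\ge c\min(k,d-k)\,(d-k)\sqrt p .
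$$

**Theorem 5.2.** *Suppose Assumptions 1 and 2 hold. For each $0<\varepsilon<1$ there are $c_\varepsilon,d_\varepsilon>0$ such that*

$$
c_\varepsilon\Psi\le n\rho_n(p,d,k)^2\le C\Psi
$$

*whenever $p\ge2$, $d\ge d_\varepsilon$, and either $d-k\ge\varepsilon d$ or $d-k\le(1+d/p)/\varepsilon$.*

For fixed $p$, the choice $\varepsilon=1/p$ covers every $k$. All three rows of the table in Section 1 follow.

## 6 Conclusions

In the ranges of Theorem 5.2, no procedure improves on the worst-case separation of the likelihood ratio test by more than a constant. We make no claim that this test can be computed efficiently, and the constants have not been optimized.

Two questions remain. The bounds do not match when $1+d/p\ll d-k\ll d$, a range that exists only for growing $p$. Also, Theorems 3.1 and 5.1 use matrices with very large entries and badly conditioned eigenvectors. The assumptions of XDM allow such matrices, but prior bounds on norms or conditioning could lead to smaller rates.

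## Appendix A: Proofs

By scaling we take $n=1$. We use the following form of Le Cam's method. Suppose two priors on $\mathcal R$ satisfy these conditions:

1. The resulting laws of $A$ are within $1/4$ in total variation.
2. Under the first prior, $M$ is within $1/20$ of $\mathcal R\cap\mathcal S_k$ with probability at least $0.95$.
3. Under the second prior, $\delta_k(M)>\rho$ with probability at least $0.95$.

Then $\rho_1\ge\rho$. Indeed, a mean shift of norm $1/20$ changes any power by at most $1/40$, so every test has risk at least $1-1/4-1/10-1/40>1/2$.

We also use that the singular values of a standard Gaussian $a\times b$ matrix, $a\ge b$, lie within $\sqrt b+u$ of $\sqrt a$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). The notation $O(\cdot)$ refers to limits in $\ell$, $T$ or $\epsilon$ with all dimensions fixed.

**Proof of Lemma 2.1.** (a) Along an approximating sequence, orthonormalize the $k$ eigenvectors and pass to a convergent subsequence of the resulting frames. This gives the subspace. Applying the same argument within the subspace gives the triangular form, and commutation passes to limits. For the converse, perturb only the block acting on the subspace.

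(b) This is a real version of the theorem of Motzkin and Taussky (1955). Use induction on the dimension. If either matrix has two distinct eigenvalues, its generalized eigenspaces split the pair. Otherwise we may subtract scalars and assume that the pair $(x,y)$ is nilpotent. If $x$ has a single Jordan block, then $y$ is a polynomial in $x$, and it suffices to approximate $x$ by matrices with distinct real eigenvalues.

In the remaining case, the centralizer of $x$ modulo its radical is $\prod_j\mathbb R^{m_j\times m_j}$, where $m_j$ counts the Jordan blocks of size $j$ and $\sum m_j\ge2$. Passing to this quotient preserves the set of eigenvalues. Choose bases in which the image of $y$ is strictly triangular, and choose $z$ in the centralizer whose image is diagonal with distinct entries. For $\epsilon\ne0$, the matrix $y+\epsilon z$ commutes with $x$ and has real eigenvalues, at least two of them distinct. The first case applies. ∎

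**Proof of Lemma 2.2.** Let $M^T=(M_1\oplus T,M_2\oplus0,\dots,M_p\oplus0)$. This operation maps null tuples to null tuples.

Suppose $\hat M$ is at bounded distance from $M^T$ and has $k+1$ independent common eigenvectors. Conjugation by a matrix $I+O(1/T)$ makes $\hat M_1$ block diagonal, with disjoint spectra in the two blocks. It changes each upper left block by $O(1/T)$. At least $k$ of the eigenvectors then lie in $\mathbb R^d$, where they are common eigenvectors of the upper left blocks. Hence $\liminf_T\delta_{k+1}(M^T)\ge\delta_k(M)$.

A test in dimension $d+1$ yields a test $\varphi_T$ in dimension $d$ by simulating the additional entries. Along a subsequence, $\varphi_T$ converges weak-$*$ in $L^\infty$, so the power functions converge pointwise. The limit test has no larger risk. ∎

**Proof of Proposition 2.1.** For $V$ of rank $k$, let $\Pi_V$ be the orthogonal projection onto the complement of $\{B:BV=VD\text{ for some diagonal }D\}$. Its rank is $k(d-1)$. With $W=(V'V)^{-1}V'$ and $H=\big((V'V)\circ(WW')\big)^{-1}$, where $\circ$ is the entrywise product,

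$$
\Pi_VB=BVW-V\operatorname{diag}\big(H\operatorname{dg}(V'BW')\big)W .
$$

Here $\operatorname{dg}$ extracts the diagonal as a vector. Thus $\Pi_VB$ is a polynomial of degree at most five in the entries of $(V,W,H)$, of which there are at most $3kd$. Let $\Pi_V$ act on each member of a tuple, so that $\delta_k(A)=\inf_V\|\Pi_VA\|$.

Put $Q_V=\Pi_V$ if $k\le d/2$, and $Q_V=I-\Pi_V$ otherwise. On a single matrix, $Q_V$ has rank $r\le2k(d-k+1)$. Let $\Delta_0=\sup_V\big|\|Q_VZ\|^2-pr\big|$, and let $\tilde Z$ be an independent copy of $Z$. Use Jensen's inequality, then the independence of $Z+\tilde Z$ and $Z-\tilde Z$, and then Lemma B.1 conditionally on $Z$:

$$
\mathbb E\Delta_0\le\mathbb E\sup_V\big|\|Q_VZ\|^2-\|Q_V\tilde Z\|^2\big|
=2\,\mathbb E\sup_V|\langle Q_VZ,\tilde Z\rangle|
\le C\sqrt{kd}\,\sqrt{pr+\mathbb E\Delta_0}.
$$

Therefore $\mathbb E\Delta_0\le C\Psi$. When $k>d/2$ we also have $\mathbb E\big|\|Z\|^2-pd^2\big|\le d\sqrt{2p}\le C\Psi$. Define

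$$
\Delta=\sup_V\big|\|\Pi_VZ\|^2-pk(d-1)\big|,\qquad
\zeta=\sup_{V:\,\Pi_VM\ne0}\frac{|\langle Z,\Pi_VM\rangle|}{\|\Pi_VM\|}.
$$

The preceding bounds and Lemma B.1 give $\mathbb E(\Delta+2\zeta^2)\le C\Psi$.

The quantity $\delta_k(A)^2-pk(d-1)$ is at most $\Delta$ under $H_0^{(k)}$, and hence on $\mathcal S_k$ by continuity. For every $M$ it is at least $\frac12\delta_k(M)^2-2\zeta^2-\Delta$. Markov's inequality proves both claims. ∎

**Proof of Proposition 3.1(a).** Let $E,Q,F$ be the sums of the $E_j,Q_j,F_j$, and write $\pi$ for coordinate projections. Compress $M(Y)$ to $G\oplus E\oplus Q$. Add to its two members the maps $G\to E_1$ given by $u\mapsto\ell^{-1}s\otimes Wu$ and $u\mapsto\ell^{-1}t\otimes Wu$. The resulting matrices $\bar x,\bar y$ commute, because $st=ts$.

Put $w=\ell\pi_{Q_3}-\ell^{-1}U\pi_{E_3}$. Cubic monomials in $\bar x,\bar y$ vanish on $E\oplus Q$, and on $G$,

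$$
w\,\phi_j(\bar x,\bar y)=\ell^2LY_j-\ell^{-2}L^2UX_jW=0 .
$$

With $\xi=\bar x/L$ and $\eta=\bar y/L$, define maps into $F_0\oplus F_1\oplus F_2$ by the polynomial divided differences

$$
B_y=w\,\frac{\phi(s,t)-\phi(\xi,t)}{s-\xi},\qquad
B_x=-w\,\frac{\phi(\xi,t)-\phi(\xi,\eta)}{t-\eta}.
$$

Then $B_y(s-\xi)-B_x(t-\eta)=\phi\otimes w$, which is zero in $F_3$. This identity says that the nilpotent matrices

$$
\begin{pmatrix}\bar x&0\\B_x&Lx_0|_F\end{pmatrix},\qquad
\begin{pmatrix}\bar y&0\\B_y&Ly_0|_F\end{pmatrix}
$$

commute. Since $\xi,\eta=O(1)$ and $w\xi,w\eta=O(1/\ell)$, we have $B_x=O(1/\ell)$ and $B_y=\ell\,\psi\otimes\pi_{Q_3}+O(1/\ell)$. Extended by zero on the remainder, this pair is within $O(1/\ell)$ of $M(Y)$. ∎

**Proof of Proposition 3.1(b).** Let $(x,y)$ be a nearest point of $\mathcal S_k$. Since $0\in\mathcal C(X)$, we may assume that its distance from $M(Y)$ is at most $\|Y\|$. Thus

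$$
x=Lx_0+\ell x_1+a,\qquad y=Ly_0+\ell y_1+b,\qquad a,b=O(1).
$$

Let $S$ be the subspace from Lemma 2.1(a). Let $\hat Y_j$ be the block of $x$ from $\psi_j\otimes\mathbb R^m\subset Q_2$ to $Q_3$. The same block of $M(Y)$ is $Y_j$, so it suffices to show that $\operatorname{dist}(\hat Y,\mathcal C(X))=O(1/\ell)$.

*Step 1: vectors in $S$.* Let $\iota$ be the inclusion of $G$, and let $f:G\to F_0$ be the coefficient of $s$ in $\pi_{F_1}a\iota$. There is an orthogonal projection $P$ on $\mathbb R^m$, of corank at most $d-k$, such that $g=(\iota-f/L)P$ has range in $S$. For a monomial $\mu$, put $v_\mu=\mu(x,y)g$. This is well defined because $x$ and $y$ commute on $S$.

In degree one, $v_\mu=\ell(\mu\otimes P)_{Q_1}+O(1)$, where the subscript indicates the summand. The maps $x_1,y_1$ vanish on $Q_1$, so the relation $xv_t=yv_s$ gives

$$
x_0v_t-y_0v_s=O(\ell/L).
$$

The map $(u_1,u_2)\mapsto su_2-tu_1$ is injective on pairs of constants. On pairs of linear forms, its kernel consists of the pairs $(su,tu)$. It follows that the $F_0$ components of $v_s,v_t$ are $O(\ell/L)$. So are their $F_1$ components, because the choice of $f$ makes the coefficient of $s$ in $\pi_{F_1}v_s$ equal to $O(1/L)$. Their $E_1$ components are $\mu\otimes W+O(\ell/L)$ for a single matrix $W=O(1)$.

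In degree two, therefore,

$$
v_\mu=L\ell(\mu\otimes P)_{Q_2}+L(\mu\otimes W)_{E_2}+Lr_\mu+O(\ell),
$$

where $r_\mu=O(1)$ takes values in $Q_2\oplus E_3\oplus F_3$. All of $x_0,y_0,x_1,y_1$ vanish on this last space. Applying $x$ or $y$ once or twice more gives

$$
v_\mu=L^2\big(\operatorname{ev}_X(\mu\otimes W)\big)_{E_3}+O(L\ell)\ \text{ in degree three},\qquad
v_\mu=O(L^2\ell)\ \text{ in degree four}. \tag{A.1}
$$

Since $\pi_{Q_3}x=\pi_{Q_3}a$, we also have

$$
\pi_{Q_3}v_{\phi_j}=\pi_{Q_3}a\,v_{\psi_j}=L\ell\,\hat Y_jP+O(L). \tag{A.2}
$$

*Step 2: an identity.* Put $\alpha_i=\pi_{F_i}(\ell x_1+a)$ and $\beta_i=\pi_{F_i}(\ell y_1+b)$, restricted to $S$, with $\alpha_{-1}=\beta_{-1}=0$. Regard these as triples of polynomials whose coefficients are linear maps $S\to\mathbb R^m$. All are $O(1)$, except that $\beta_2=\ell\,\psi\otimes\pi_{Q_3}+O(1)$. The $F_i$ component of $xy=yx$ on $S$ reads

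$$
L(s\beta_{i-1}-t\alpha_{i-1})=\beta_ix-\alpha_iy+\mathbb 1_{\{i=3\}}\,\phi\otimes\Omega,\qquad 0\le i\le3,
$$

for some $\Omega:S\to\mathbb R^m$. The last term accounts for the quotient defining $F_3$. The equation for $i=3$ shows that $\Omega=L\ell\,\pi_{Q_3}+\Omega_1$ with $\Omega_1=O(L)$. Extend $\Omega_1$ by zero on $S^\perp$.

Multiply the $i$th equation by $L^{3-i}$ and sum. With $\alpha=\sum_iL^{3-i}\alpha_i$ and $\beta=\sum_iL^{3-i}\beta_i$, this gives

$$
\beta(s-x)-\alpha(t-y)=\phi\otimes\Omega+s\beta_3-t\alpha_3 .
$$

In each of the three components, replace every term $\mu\otimes B$ by $Bv_\mu$. The left side becomes zero, because $v_{s\mu}=xv_\mu$ and $v_{t\mu}=yv_\mu$. The degree-four bound in (A.1) therefore gives $\Omega v_{\phi_j}=O(L^2\ell)$.

*Step 3: conclusion.* Substituting (A.1) and (A.2) into this bound yields

$$
L^2\ell^2\,\hat Y_jP+L^2\,(\Omega_1|_{E_3})X_jW=O(L^2\ell).
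$$

With $U=-\ell^{-2}\Omega_1|_{E_3}$, we obtain $\hat Y_j=UX_jW+\hat Y_j(I-P)+O(1/\ell)$. The middle term has rank at most $d-k\le m/50$. ∎

**Proof of Theorem 3.1.** Lemmas B.2 and B.3(a), with $h=m$, give matched regular triples $X,\tilde X$ with $\operatorname{dist}(\tilde X,\mathcal C(X))\ge c_0\sqrt m$. Use this $X$ in the construction. Let $O$ be Haar distributed on $SO(m)$, and put $\sigma=\gamma_0\sqrt m/8$ with $\gamma_0$ from Lemma B.3. The two priors are

$$
M\big((\sigma OX_jO')_j\big)\quad\text{and}\quad M\big((\sigma O\tilde X_jO')_j\big),
$$

each followed by $p-2$ zero matrices. The cone $\mathcal C(X)$ is invariant under conjugation. For large $\ell$, Proposition 3.1 and Lemma 2.1(b) thus give conditions 2 and 3 with $\rho=c_0\sigma\sqrt m/2\ge cd$.

The priors differ only in the blocks containing the $Y_j$, and each $Y_j$ occupies one or two blocks. Let $\Sigma_j$ be the sum of the corresponding observed blocks. Under either prior, the matrices $H_j=\Sigma_j'/(8\sqrt m)$ are all contractions with probability at least $0.9$. The likelihood depends on $O$ only through $\exp\{\gamma_0m\sum_j\operatorname{tr}(H_jOX_jO')\}$, or the same expression with $\tilde X$. Lemma B.3(b) gives condition 1. ∎

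**Proof of Theorem 4.1.** Let $F_1,\dots,F_r$, with $r=\lfloor d/4\rfloor$, be consecutive pairs of columns of a Haar orthogonal matrix. Independently, let $(\xi_a,\eta_a)$, $a\le r$, be independent uniform orthonormal pairs in $\mathbb R^p$. Put

$$
J_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad J_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \beta^2=b\sqrt{pd},
$$

where $b$ is a small constant. The two priors are

$$
M_i=\sqrt2\,\beta\sum_a\xi_{ai}F_aJ_1F_a'\quad\text{and}\quad
M_i=\beta\sum_aF_a(\xi_{ai}J_1+\eta_{ai}J_2)F_a'.
$$

Both consist of symmetric matrices, and the first satisfies $H_0^{(d)}$.

*Separation.* For a unit vector $u$, let $w(u)=\sum_a\|F_a'u\|^2\le1$. Under the second prior, $\sum_i\|M_iu\|^2=2\beta^2w(u)$. The triangle inequality in $\mathbb R^p$ gives $\sum_i(u'M_iu)^2\le\beta^2w(u)^2$. Given $\hat M\in\mathcal S_k$, complete the basis from Lemma 2.1(a) to an orthonormal basis $u_1,\dots,u_d$. By the symmetry of the $M_i$,

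$$
\|M-\hat M\|^2\ge\sum_i\sum_{j\le k}\sum_{l>j}(u_l'M_iu_j)^2
\ge\frac12\sum_i\sum_{j\le k}\big(\|M_iu_j\|^2-(u_j'M_iu_j)^2\big)
\ge\frac{\beta^2}2\sum_{j\le k}w(u_j).
$$

The last sum is at least $2r-(d-k)\ge d/5$.

*Total variation.* Pass from one prior to the other by changing one summand at a time. Condition on all the other summands and subtract them. The remaining frame is uniform in a subspace of dimension at least $d/2$. The two possible laws of the remaining summand $\Theta$ are symmetric. They have the same covariance, since $J_1$ and $J_2$ are orthogonally conjugate.

Let $f_0,f_1$ be the two densities of $\Theta+Z$, and let $f$ be the density of $Z$. Expanding the exponential gives

$$
4\operatorname{TV}(f_0,f_1)^2\le\int\frac{(f_0-f_1)^2}{f}
=\sum_{j\ge4}\frac{\|\mathbb E_0\Theta^{\otimes j}-\mathbb E_1\Theta^{\otimes j}\|^2}{j!}
\le2\sum_{l=0}^1\sum_{j\ge4}\frac{\mathbb E_l|\langle\Theta,\tilde\Theta\rangle|^j}{j!},
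$$

where $\tilde\Theta$ is an independent copy. The inner product is bounded by a sum of at most four terms, each distributed as $2\beta^2|\xi'\tilde\xi|\,\|F'\tilde F\|^2$. Moments of coordinates on a sphere bound its $L^j$ norm by

$$
C\beta^2\sqrt{j/p}\,\min(j/d,1)\le Cb\,j\min(j/d,1)^{1/2}.
$$

The series is thus at most $\sum_{j\ge4}(Cb)^j(j/d)^2\le Cb^4/d^2$ for small $b$. Summing over the $r$ changes bounds the total variation by $Cb^2\le1/4$. ∎

**Proof of Proposition 5.1.** The first assertion follows from Lemma 2.1.

For the second, let $\hat M\in\mathcal S_k$ be at bounded distance from $M[K]$, and let $S_T$ be its subspace from Lemma 2.1(a). The lower block row of $[\hat M_1,\hat M_2]$ is $\big(O(T^3),\ T^5[\Gamma_1,\Gamma_2]+O(T^3)\big)$. Hence

$$
\|v_2\|\le O(T^{-2})\|v_1\|\qquad\text{for all }(v_1,v_2)\in S_T .
$$

Let $v\in S_T$ be a unit vector. The vector $\hat M_iv$ lies in $S_T$ and has first component $O(T)$, so its second component is $O(1/T)$. For $i=1$ this gives $v_2=O(T^{-3})$. For $i\ge2$ it then gives $\hat K_iv_1=O(1/T)$, where $\hat K_i$ is the lower left block of $\hat M_i$.

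Along a subsequence, $S_T\to S\subset\mathbb R^D$ and $\hat K\to K^\infty$, with $K^\infty P_S=0$. Taking limits in $\hat M_iv/T\in S_T$ shows that $S\in\mathcal I$. Finally, $\|K-K^\infty\|\ge\|KP_S\|$. ∎

**Proof of Proposition 5.2.** (a) Consider the subspace given by

$$
g_{ij}=\Xi X_{ij}w,\qquad u=\epsilon w,\qquad z=\epsilon\Xi e,\qquad z_j=\epsilon\Xi e_j,
$$

with $w,e,e_1,e_2$ free. It is invariant by (5.1), and it is within $O(\epsilon)$ of $S(X,\Xi)$.

(b) Suppose $S\in\mathcal I$ violates the bound. Let $J_0$ be the $D\times2m$ matrix sending $(w,e)$ to the vector with $g_{ij}=\Xi Y_{ij}w$, with the given coordinate $e$, and with all other coordinates zero. Its singular values lie in $[1/5,\sqrt3]$, and its range lies in $S(Y,\Xi)$. The subspaces $S$ and $S(Y,\Xi)$ have equal dimension, so $\|P_SJ_0-J_0\|^2\le3\kappa k$.

Remove from $P_SJ_0-J_0$ the singular values above $1/10$, and add the result to $J_0$. We obtain a matrix $J$ with

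$$
\|J-J_0\|_{\rm op}\le\tfrac1{10},\qquad \|J-J_0\|^2\le3\kappa k,\qquad \operatorname{rk}(J-P_SJ_0)\le r:=300\kappa k .
$$

The upper part of $J$ has rank $2m$. The projection of $S$ onto the upper coordinates thus has dimension at least $2m-r$, so $S$ meets the lower coordinate space in dimension at most $2m+r$. This intersection contains $N_1S+N_2S$. Therefore

$$
\operatorname{rk}(N_1J,\ N_2J)\le2m+3r. \tag{A.3}
$$

Write $J=(J^a,J^b)$ with $m$ columns in each part. Column operations, which preserve (A.3), turn the $e$ row of $J$ into $(0,I)$. All entries stay bounded. The $g$ part of $J^a$ changes by at most $\|J-J_0\|/9$, so it remains within $2\sqrt{3\kappa k}$ of $(\Xi Y_{ij})$.

In the matrix of (A.3), the rows $e_1,e_2$ and the columns $N_1J^b,N_2J^b$ form the invertible block $\epsilon^{-5}I_{2m}+O(\epsilon^{-2})$. Its Schur complement has rank at most $3r$. By (5.1), the block of this complement in row $z_j$ and column $N_iJ^a$ is

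$$
\epsilon^{-5}\mathbb 1_{\{i=j\}}z^a+g^a_{ij}-\epsilon^{-2}z^bX_{ij}u^a+O(\epsilon),
$$

where superscripts indicate rows of $J^a$ or $J^b$. Take the two off-diagonal blocks and the difference of the two diagonal blocks. This gives

$$
g^a_{ij}=\epsilon^{-2}z^bX_{ij}u^a+R_{ij}+O(\epsilon),\qquad \operatorname{rk}(R_{ij})\le6r,
$$

for the three index pairs. For small $\kappa$ we have $6r\le m/50$. Multiplying by $\Xi'$ then yields $\operatorname{dist}(Y,\mathcal C(X))\le2\sqrt{12\kappa m}+O(\epsilon)$. This contradicts the assumption once $\kappa$, and then $\epsilon$, are small enough. ∎

**Proof of Theorem 5.1.** In Steps 1 to 3, let $d$ be large and put $h=\lfloor d/50\rfloor$.

*Step 1: priors for $K$.* Let $D\le10h$, and write $\mathbb R^D=(\mathbb R^h)^r\oplus\mathbb R^{D-rh}$ with $1\le r\le3$. Let $0\preceq\Pi,\tilde\Pi\preceq I$ be block diagonal for this splitting and equal on the second summand. Suppose that their $r^2$ blocks of size $h\times h$ on the first summand form matched tuples, in the sense of Appendix B. A subscript $O$ denotes conjugation by $(I_r\otimes O)\oplus I$. Suppose also that, uniformly in $O\in SO(h)$ and for small $\epsilon$,

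- (i) $\ker\Pi_O$ is within $O(\epsilon)$ of a member of $\mathcal I$;
- (ii) $\operatorname{tr}(\tilde\Pi_OP_S)\ge\kappa k$ for all $S\in\mathcal I$.

We claim that $\rho_1^2\ge c\kappa kd\sqrt p$.

Note that $\nu\ge4D$. Put $\theta=b\sqrt{h/\nu}$ for a small constant $b$. Under the first prior, draw a Haar matrix $O$ and an independent standard Gaussian $\nu\times D$ matrix $G$, and take $M[K]$ with

$$
K=G\big((I-\theta\Pi_O)^{-1}-I\big)^{1/2}.
$$

The second prior uses $\tilde\Pi$ in place of $\Pi$.

Under the first prior, $K$ vanishes on $\ker\Pi_O$. For the subspace $S$ in (i), replacing $K$ by $K(I-P_S)$ changes it by $O(\epsilon)\|K\|$. Proposition 5.1 then gives condition 2 for small $\epsilon$.

Under the second prior, $G'G\succeq\nu I/16$ with probability at least $0.99$. On this event, (ii) gives

$$
\|KP_S\|^2\ge\theta\nu\kappa k/16\ge c\kappa kd\sqrt p\qquad\text{for all }S\in\mathcal I .
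$$

Proposition 5.1 and Fatou's lemma give condition 3 for large $T$.

Only the noisy observation $\hat K$ of $K$ distinguishes the priors. Given $O$, its rows are independent centered Gaussian vectors with precision matrix $I-\theta\Pi_O$, or $I-\theta\tilde\Pi_O$. The likelihood thus depends on $O$ only through

$$
\exp\big\{\tfrac\theta2\operatorname{tr}\big((\hat K'\hat K-\nu I)\Pi_O\big)\big\},
$$

or the same expression with $\tilde\Pi$. The remaining factors agree under the two priors up to a constant. Under either prior, $\|\hat K'\hat K-\nu I\|_{\rm op}\le C_1\sqrt{\nu h}$ with probability at least $0.9$, where $C_1$ does not depend on $b\le1/2$. Lemma B.3(b) applies with $\gamma=bC_1/2$ and gives condition 1 for small $b$. This proves the claim.

*Step 2: the case $k\le h^{3/4}$.* Here scalar moment matching suffices. Take $D=h$ and $N_1=N_2=0$, and let $J=\lfloor(\log h)/20\rfloor$. Newton's forward difference formula gives integers $w_0,\dots,w_J$ such that

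$$
f(0)=\sum_{j=0}^Jw_j\,f\Big(\frac{J+j}{2J}\Big)\quad\text{whenever }\deg f\le J,\qquad
\sum_j|w_j|\le\sum_{l=0}^J2^l\binom{J+l-1}{l}\le8^J .
$$

Let $\Pi$ be diagonal, with $k$ zeros and with the entry $(J+j)/(2J)$ repeated $k\max(-w_j,0)$ times. Let $\tilde\Pi$ have that entry $k\max(w_j,0)$ times. The two lists have the same length, at most $k8^J\le h$, and we complete both with ones. The traces of their powers agree up to order $J$. Moreover $\tilde\Pi\succeq I/2$, so Step 1 applies with $\kappa=1/2$.

*Step 3: the case $k=4m$ with $h^{1/4}\le m\le h$.* Let $\Xi_0$ consist of the first $m$ columns of $I_h$. To each triple $X$ from Lemma B.2, associate the nine $h\times h$ blocks of $I-P_{S(X,\Xi_0)}$ on the coordinates $g_{ij}$. Since $e^{m^2}\ge e^{\sqrt h}$, Lemma B.3(a) gives two triples $X,Y$ with matched blocks and with $\operatorname{dist}(Y,\mathcal C(X))\ge c_0\sqrt m$.

Define $N_1,N_2$ by (5.1), and put $\Pi=I-P_{S(X,\Xi_0)}$ and $\tilde\Pi=I-P_{S(Y,\Xi_0)}$. Conjugation by $O$ on the coordinates $g_{ij}$ replaces $\Xi_0$ by $O\Xi_0$. Proposition 5.2 therefore gives (i) and (ii).

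*Step 4: general $k$.* Put $k_1=\min\big(k,\lfloor(d-k)/50\rfloor\big)$. Let $k_2=k_1$ if $k_1\le\sqrt{d-k}$, and $k_2=4\lfloor k_1/4\rfloor$ otherwise. For large $d-k$, Step 2 or Step 3 applies to $k_2$ eigenvectors in dimension $d-k+k_2$. Lemma 2.2, used $k-k_2$ times, gives $\rho_1(p,d,k)^2\ge ck_2(d-k)\sqrt p$. ∎

**Proof of Theorem 5.2.** The upper bound follows from Proposition 2.1 with $\alpha=1/4$. If $d-k\ge\min(\varepsilon,1/3000)\,d$, apply Theorem 5.1 and the bound $\Psi\le2kd\sqrt p$. Otherwise the assumption gives $p(d-k+1)\le(2p+d)/\varepsilon$, so that $\Psi\le C\varepsilon^{-1/2}(d^2+d^{3/2}\sqrt p)$. Theorems 3.1 and 4.1 then apply. ∎

## Appendix B: Polynomial images and invariant mixtures

Zhang and Kileel (2023) bound covering numbers of polynomial images with an additional term that is logarithmic in the ambient dimension. The standard device of separating points by random hyperplanes avoids that term, at the price of a slightly larger exponent.

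**Lemma B.1.** *Let $F$ be a polynomial map of degree at most five from $\mathbb R^r$ to a Euclidean space, and let $\mathcal T=\{F(x)/\|F(x)\|:F(x)\ne0\}$. For $0<\epsilon\le1$, the set $\mathcal T$ has an $\epsilon$-net of size at most $(C/\epsilon)^{9r/8}$. Consequently, $\mathbb E\sup_{u\in\mathcal T}\langle Z,u\rangle^2\le Cr$ for standard Gaussian $Z$.*

*Proof.* Take $K$ points of $\mathcal T$ that are $\epsilon$-separated. A random hyperplane through the origin separates a given pair with probability at least $\epsilon/\pi$. Hence some $l=\max(r,\lceil2\pi\epsilon^{-1}\log K\rceil)$ hyperplanes avoid all the points and separate all pairs.

By Warren (1968), $l\ge r$ polynomials of degree at most five in $r$ variables have at most $(20el/r)^r$ strict sign patterns. Thus $v=K^{1/r}$ satisfies $v\le C(1+\epsilon^{-1}\log v)\le C\epsilon^{-1}v^{1/9}$, which proves the first claim. Dudley's entropy bound and Gaussian concentration give the second. ∎

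**Lemma B.2.** *There is $c_0>0$ such that, for large $m$, some sequence of $\lceil e^{m^2}\rceil$ regular triples satisfies $\operatorname{dist}(X^{(b)},\mathcal C(X^{(a)}))\ge c_0\sqrt m$ for all $a<b$.*

*Proof.* Let $Y$ have independent $\mathcal N(0,1/(9m))$ entries. For large $m$ it is regular with probability at least $1/2$, and then $\|Y\|\ge\sqrt m/5$.

Each cone $\mathcal C(X)$ is the image of a quadratic map in at most $2.12m^2$ variables. By Lemma B.1 and the volume bound for spherical caps,

$$
\mathbb P\big(\operatorname{dist}(Y,\mathcal C(X))<\epsilon\|Y\|\big)\le(C/\epsilon)^{2.4m^2}(C\epsilon)^{3m^2-1}\le e^{-2m^2}
$$

for a small absolute $\epsilon$. A union bound lets us choose the triples one after another. ∎

Let $B,\tilde B$ be $q$-tuples of $h\times h$ contractions, with $q\le9$. Call them *matched* if

$$
|\operatorname{tr}w(B)-\operatorname{tr}w(\tilde B)|\le1/h
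$$

for every word $w$ of length at most $(\log h)/20$ in the matrices and their transposes. Part (b) below is a quantitative form of the uniqueness argument for Schwinger–Dyson equations in Collins, Guionnet and Maurel-Segala (2009).

**Lemma B.3.** *There is $0<\gamma_0\le1$ such that the following hold for large $h$.*

(a) *Any collection of at least $e^{\sqrt h}$ such $q$-tuples contains a matched pair.*

(b) *Let $B,\tilde B$ be matched and $0\le\gamma\le\gamma_0$. Let $f$ be a probability density proportional to*

$$
g(a)\int_{SO(h)}\exp\Big\{\gamma h\sum_{j=1}^q\operatorname{tr}\big(H_j(a)OB_jO'\big)\Big\}\,dO,
$$

*and define $\tilde f$ in the same way with $\tilde B$. Suppose that, under each density, the $H_j(a)$ are all contractions with probability at least $0.9$. Then $\operatorname{TV}(f,\tilde f)\le1/4$.*

*Proof.* (a) There are at most $2h^{0.15}$ relevant words, and each trace lies in $[-h,h]$. Dividing this interval into pieces of length $1/h$ gives fewer than $e^{\sqrt h}$ cells.

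(b) Fix contractions $H_j$, put $b_j=OB_jO'$, and let $I_B(\gamma)$ denote the integral. Expectations below refer to the probability measure on $SO(h)$ proportional to its integrand. For a word $w$ in the $b_j$, the $H_j$ and their transposes, put $\tau(w)=h^{-1}\mathbb E\operatorname{tr}w$. Define $\tilde\tau$ from $\tilde B$, and let $\Delta_l\le2$ be the maximum of $|\tau(w)-\tilde\tau(w)|$ over words of length $l$.

*Concentration.* In the Frobenius metric, $SO(h)$ has Ricci curvature $(h-2)/4$. The Hessian of the exponent has norm at most $4q\gamma h$, so the difference is at least $h/8$ for small $\gamma_0$. The Bakry–Émery criterion then gives $\operatorname{Var}F\le(8/h)\,\mathbb E\|\nabla F\|^2$ for smooth $F$; see Anderson, Guionnet and Zeitouni (2010, Section 4.4). The normalized trace of a word of length $l$ is $2l/\sqrt h$-Lipschitz, so its variance is at most $32l^2/h^2$.

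*Integration by parts.* Let $E$ range over the matrices $e_ae_b'-e_be_a'$ with $a<b$. Then

$$
\sum_EEuE=u'-(\operatorname{tr}u)I,\qquad
\sum_E\operatorname{tr}(Eu)\operatorname{tr}(Ev)=\operatorname{tr}(u'v)-\operatorname{tr}(uv).
$$

Differentiation along $O\mapsto e^{sE}O$ sends $b_j$ to $[E,b_j]$. With $R=\sum_j[b_j,H_j]$, invariance of Haar measure gives

$$
\mathbb E\big[\operatorname{tr}(E\,\partial_Ew)+\gamma h\operatorname{tr}(Ew)\operatorname{tr}(ER)\big]=0 .
$$

Suppose $w$ contains letters of both types. Rotate it so that it begins with an $H$ letter and ends with a $b$ letter. By telescoping, $\partial_Ew=-wE+\sum\pm uEv$, where the sum runs over the cuts $w=uv$ at which the type of letter changes. Summing over $E$ and dividing by $h^2$ gives

$$
\Big(1-\frac1h\Big)\tau(w)=\sum\pm\Big(\frac{\mathbb E[\operatorname{tr}u\,\operatorname{tr}v]}{h^2}-\frac{\tau(u'v)}h\Big)-\gamma\big(\tau(w'R)-\tau(wR)\big).
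$$

Subtract the same identity for $\tilde\tau$ and use the variance bound. For such a word of length $l$,

$$
|\tau(w)-\tilde\tau(w)|\le4\sum_{j<l}\Delta_j+\frac{2l}h\Delta_l+8q\gamma\Delta_{l+2}+\frac{Cl^3}{h^2}. \tag{B.1}
$$

*Contraction.* Put $\lambda=e^{-40}$ and $\Theta=\sup_{l\ge1}\lambda^l\Delta_l$. If $l>(\log h)/20$, then $\lambda^l\Delta_l\le2h^{-2}$. For shorter words with letters of one type, $|\tau-\tilde\tau|\le h^{-2}$ by matching. All other words satisfy (B.1). Hence

$$
\Theta\le\Big(\frac{4\lambda}{1-\lambda}+\frac{\log h}{10h}+\frac{8q\gamma}{\lambda^2}\Big)\Theta+\frac C{h^2}.
$$

For small $\gamma_0$ and large $h$ the bracket is at most $1/2$, so $\Delta_2\le C/h^2$. Now $\partial_\gamma\log I_B=h^2\sum_j\tau(H_jb_j)$. Integrating from zero and decreasing $\gamma_0$ if necessary, we obtain

$$
|\log I_B(\gamma)-\log I_{\tilde B}(\gamma)|\le C\gamma_0\le0.1 .
$$

On the event that all $H_j(a)$ are contractions, $f/\tilde f$ is therefore within a factor $e^{0.1}$ of a constant. After exchanging $f$ and $\tilde f$ if necessary, this constant is at least one. Then $\int\min(f,\tilde f)\ge0.9e^{-0.1}>3/4$. ∎
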